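# Tight Error Rates for Bloom Features on Real-Valued Sparse Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bloom features were introduced with the claim that $m$ of them fit any MAX function with error proportional to $1/m$. We show that this rate does not hold uniformly in the input dimension $d$, and we find the rates that do. Fix a fan-in $F\ge2$, allow inputs in $[0,1]^d$ with at most $n>F$ non-zero entries, and let $N=m/n^F\ge2$. With fully random hashing, the best number $k\le m/2$ of hash functions gives worst-case mean squared error $\Theta(N^{-2/(F+1)})$ once $d\ge Cm\log m$. With the recommended $k$, the error stays bounded away from zero for $m$ up to any fixed power of $d$, provided $n$ is large enough and at most $d^{1/4}$. Among all maps built from independent MAX or minwise hashes, the best error uniform in $d$ is $\Theta(\min(n,\log N)^{F-1}/N)$. A second layer of MAX operations gives error $O(1/N)$ in expected time $O(m)$, which is optimal for large $d$. All constants depend only on $F$, except that the error floor also depends on the power of $d$.**

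***Keywords*—random features, hashing, lower bounds**

## I. Fitting MAX Functions in Small Memory

Hashing lets a linear model run on sparse data with a number of parameters that does not depend on the input dimension. Cutkosky and Boahen [1] adapted the Bloom filter [2] for this purpose. Their map sends each input coordinate to $k$ of $m$ cells and keeps the largest value in each cell. Its advertised advantage over $b$-bit minwise hashing [3] is that it accepts real inputs, on which it is said to fit MAX functions with error $O(1/m)$.

The supporting results are narrower than this claim. In [1, Theorem A.4] the input is binary, and the weights depend on its exact number of set bits. In [1, Theorem A.8] the object approximated is a kernel. A real input, however, is an average of its level sets. These have different sizes, and one weight vector must serve all of them. We determine what this requirement costs.

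The closest earlier analysis is by Shah and Meinshausen [4], who prove upper bounds for linear and interaction models on $b$-bit minwise hashes. They observe that unequal sparsity rescales the signal. For linear signals they control the rescaling with weights that depend on the minimum hash value. Matoba et al. [5] approximate a maximum by maxima of its own subsets, a setting with no hash collisions. Dimension arguments such as those in [6] apply to every feature map, but here they give only $\Omega(n^F/m)$. Our lower bounds for Bloom and minwise features exceed this by unbounded factors, and they hold for every choice of weights.

Section II states the rates and Section III explains where they come from. Formal statements and proofs are in the appendix.

## II. Error Rates

Let $D_n$ be the set of vectors in $[0,1]^d$ with at most $n$ non-zero entries. The target is $\mathrm{MAX}_S(x)=\max_{j\in S}x_j$, where $|S|=F$. A readout is an affine function of the features. Its weights may depend on $S$ and on the hash functions, but not on $x$. The *risk* is the mean squared error of the best readout on its worst input (Definition A.1). Table I lists the results.

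**TABLE I.** Risk with fully random hashing, for fixed $F\ge 2$, $n>F$ and $N=m/n^F\ge2$

| Features | Risk | Conditions | Theorem |
|---|---|---|---|
| Bloom, recommended $k$, $m=d^t$ | between $(c/t)^{28t}$ and $(C/t)^t$ | $d\ge C$, integer $t\ge F$, $F+14t\le n\le d^{1/4}$ | A.6 |
| Bloom, best $k\le m/2$ | $\Theta(N^{-2/(F+1)})$ | $d\ge Cm\log m$ | A.4 |
| Best independent minwise map | $\Theta(\min(n,\log N)^{F-1}/N)$ | worst case over $d$ | A.8, A.10 |
| Two-layer Bloom | $\Theta(1/N)$ | $d\ge Cm^{1/F}$ | A.12 |

For example, the best tuned Bloom features fit a MAX of three inputs with squared error of order $m^{-1/2}$. When $d\ge Cm^2$, the lower bound in the second row holds for every pairwise independent hash family.

None of this contradicts the binary statement in [1]. For fixed $d$ there is also a $1/m$ bound on real inputs, but its constant is large. With the recommended $k$, fixed $n\ge F+14$ and large $d$, Theorem A.6 places that constant between orders $d^{\lfloor(n-F)/14\rfloor}$ and $d^n$.

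Knowing the number of non-zero entries does not help Bloom features. Their error is continuous in $x$, and vectors with exactly $n$ non-zero entries are dense in $D_n$.

## III. Sources of Error

Call the set of coordinates sent to a cell its *pool*. Differencing a readout in all $F$ target coordinates removes the intercept and every pool that does not contain $S$. The indicators that the remaining pools are empty must then add up to the constant $1$, whichever other coordinates are active (Proposition A.3).

### A. One Density

A pool of density $p$ misses $s$ active coordinates with probability $(1-p)^s$. No single scale factor cancels this for all $s\le n$, so there is a bias of order $pn$. Only about $mp^F$ pools contain $S$, so there is a variance of order $pn/(mp^F)$. Balancing the two gives the exponent $2/(F+1)$. It is attained by averaging the cells that contain $S$, a readout also used by Hänni et al. [7] for random ReLU layers.

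The recommended $k$ makes $pn$ constant. The bias can then be reduced only by extrapolating from small fluctuations in pool size, and each further order of accuracy costs a power of $d$. The resulting plateaus resemble those found by Ghorbani et al. [8] for random features on the sphere.

### B. Independent Hashes

Mixing densities makes extrapolation much cheaper. The mean of the differenced readout is then an analytic function of $s$. If it is within $\sqrt\epsilon$ of $1$ for $s\le n$, it cannot decay before $s$ is of order $n\min(n,\log(1/\epsilon))$. Only very sparse pools respond at that scale, and they rarely contain $S$.

This argument covers weighted MAX features and $b$-bit minwise hashing as well. Bounded analytic functions were used in a related way for population recovery [9]. Counting zeros in a nearly tangent disc goes back to Shapiro and Shields [10].

### C. Two Layers

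The MAX of two cells is the cell of the union of their pools, and the indicator that a union is empty is a product. Products let us invert $(1-p)^s$ by a geometric series, a known debiasing device [11]. We assign fewer features to later terms, as in multilevel Monte Carlo [12]. The resulting map still uses only MAX, so the features of a coordinate-wise maximum are the coordinate-wise maximum of the features.

## IV. Conclusions

Bloom features with $k\le m/2$ do not have a dimension-free $1/m$ rate on real inputs for any fan-in $F\ge2$. Independent minwise maps reach that rate as $m\to\infty$, with best constant $\Theta(n^{2F-1})$. Dependent pools reduce the constant to $\Theta(n^F)$.

These lower bounds concern affine readouts of features computed from the raw input. They do not cover padding or rescaling the input first. We have not optimized the dependence on $F$ or the exponent $28$.

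## Appendix

Throughout, $d\ge n>F\ge2$ and $N=m/n^F$. We put $d'=d-F$ and $n'=n-F$, so $n'\ge n/(F+1)$. Logarithms are natural unless marked. The positive constants $c,C$ depend only on $F$ and may change from line to line. We identify binary vectors with sets and write $\psi_T(x)=\mathbf 1[x\cap T=\emptyset]$.

**Definition A.1. Risk** *The risk of a random feature map $\phi$ is*
$$R=\max_{|S|=F}\ \inf_{w_0,w}\ \sup_{x\in D_n}\ \mathbb E\big(w_0+w\cdot\phi(x)-\mathrm{MAX}_S(x)\big)^2,$$
*where $w_0,w$ range over functions of $S$ and of the randomness of $\phi$.*

**Definition A.2. Pools and Bloom Features** *A pool map has $\phi(x)_i=\max_{j\in T_i}x_j$ for random sets $T_1,\dots,T_m$, with $\max\emptyset=0$. Bloom features [1] use $T_i=\{j:h_l(j)=i\text{ for some }l\}$. Here $h_1,\dots,h_k$ are drawn independently from a pairwise independent family, meaning that $(h_l(j),h_l(j'))$ is uniform on $[m]^2$ for $j\ne j'$. Hashing is fully random if all values $h_l(j)$ are independent.*

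For Bloom features we assume $1\le k\le m/2$ and put $q=(1-1/m)^k$, $p=1-q$. Then
$$\max\left(\tfrac1m,\tfrac k{2m}\right)\le p\le \tfrac km\le\tfrac12 .$$

**Proposition A.3. Reduction** *For a pool map, fix $S$ and let $I=\{i:S\subseteq T_i\}$.*

*(a) Every readout has its largest mean squared error at a binary input.*

*(b) If $R<\epsilon$, there are random weights for which $H(y)=\sum_{i\in I}w_i\psi_{T_i}(y)$ satisfies $\mathbb E(H(y)-1)^2\le4^F\epsilon$ for all $y\subseteq[d]\setminus S$ with $|y|\le n'$.*

*Proof:* We have $\max_{j\in T}x_j=\int_0^1\big(1-\psi_T(\{j:x_j>v\})\big)\,dv$. So the signed error at $x$ is the average of the signed errors at its level sets, and Jensen's inequality gives (a).

For (b), define
$$\Delta f(y)=\sum_{A\subseteq S}(-1)^{|A|}f(y\cup A).$$
This operator kills constants. It also satisfies $\Delta\psi_T(y)=\mathbf 1[S\subseteq T]\,\psi_T(y)$ and $\Delta\psi_S(y)=1$. Applied to the error of a readout, it expresses $H(y)-1$ as a signed sum of $2^F$ errors, each of $L^2$ norm at most $\sqrt\epsilon$. ■

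**Theorem A.4. Best Number of Hash Functions** *Suppose $d\ge Cm^2$, or suppose hashing is fully random and $d\ge Cm\log m$. Then for every $1\le k\le m/2$, Bloom features satisfy*
$$R\ge c\min\Big(1,\ (pn)^2+\frac{n}{mp^{F-1}}\Big).\tag{1}$$
*In particular $R\ge cN^{-2/(F+1)}$ when $N\ge1$. Conversely, for $N\ge1$ and every $d$, fully random hashing with $k=\lfloor m(nm)^{-1/(F+1)}\rfloor$ gives $R\le CN^{-2/(F+1)}$.*

*Proof:* Let $M=|I|$ and $X_j=(\mathbf 1[j\notin T_i])_{i\le m}$. Let $\hat q$ and $\hat\Sigma$ be the empirical mean and covariance of the vectors $X_j$, $j\notin S$, restricted to the coordinates in $I$. We first show that with probability at least $1/2$,
$$M\le C(mp^F+p),\qquad\|\hat q-q\mathbf 1\|\le p/4,\qquad\lambda_{\min}(\hat\Sigma)\ge p/16.\tag{2}$$
The last two conditions are vacuous if $M=0$.

If $S\subseteq T_i$, some assignment of hash functions to the elements of $S$ sends them all to $i$. Injective assignments have total probability at most $(k/m)^F$. There are at most $Ck^a$ assignments using $a<F$ functions, and each succeeds with probability at most $m^{-a-1}$. Hence $\mathbb EM\le C(mp^F+p)$, and Markov's inequality gives the first condition with probability at least $0.9$.

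Put $Y_j=X_j-q\mathbf 1$, $\Sigma=\mathbb E\,Y_jY_j^\top$ and $\tilde\Sigma=\frac1{d'}\sum_{j\notin S}Y_jY_j^\top$. Since $M\le k\le m/2$, Lemma A.5(a) and diagonal dominance give $\lambda_{\min}(\Sigma_I)\ge pq/2\ge p/4$. Moreover
$$\hat\Sigma=\tilde\Sigma_I-(\hat q-q\mathbf 1)(\hat q-q\mathbf 1)^\top .$$
It therefore suffices to prove the second condition of (2) and $\lambda_{\min}(\tilde\Sigma_I)\ge p/8$.

Suppose first that $d\ge Cm^2$. We have $\|Y_j\|^2\le k+mp^2\le4mp$, so pairwise independence gives
$$\mathbb E\|\tilde\Sigma-\Sigma\|_{\mathrm{Frob}}^2\le\frac{16m^2p^2}{d'},\qquad \mathbb E\|\hat q-q\mathbf 1\|^2\le\frac{mp}{d'}\le\frac{m^2p^2}{d'} .$$
Markov's inequality gives each requirement with probability at least $0.9$.

For fully random hashing, condition on hashes of $S$ for which the first condition holds, so that $M\le Cmp$. Then $\mathbb E\|\hat q-q\mathbf 1\|^2\le Mp/d'\le Cmp^2/d'$. The matrix Chernoff bound [13] states that a sum of independent positive semidefinite $M\times M$ matrices of norm at most $\rho$, whose mean has least eigenvalue $\lambda$, has least eigenvalue below $\lambda/2$ with probability at most $Me^{-\lambda/(8\rho)}$. Here $\rho=M$ and $\lambda\ge d'p/4$. Thus $d\ge Cm\log m$ suffices, and (2) is proved.

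Now fix $\epsilon>R$ and take $H$ from Proposition A.3. Let $s=\min(n',\lfloor1/(2p)\rfloor)\ge1$ and $u=ps$. Then $c\min(1,pn)\le u\le1/2$. Let $y$ be the set of $s$ independent uniform draws from $[d]\setminus S$. Put $W=\sum_{i\in I}w_i=H(\emptyset)$ and
$$Q=(W-1)^2+\mathbb E_y(H(y)-1)^2 .$$
Since $y$ is independent of the hashes, $\mathbb EQ\le C\epsilon$.

Under (2) we have $\hat q_i^{\,s}\ge1-5u/4\ge3/8$. Lemma A.5(b) with $J=1$ then gives
$$u\|w\|^2\le CQ,\qquad|\mathbb E_yH-q^sW|\le s\|w\|\,\|\hat q-q\mathbf 1\|\le u\|w\|/4 .$$
Consequently
$$u/2\le1-q^s\le|1-\mathbb E_yH|+|\mathbb E_yH-q^sW|+|W-1|\le C\sqrt Q .$$
If $Q\le1/4$, then also $W\ge1/2$, so $\|w\|^2\ge1/(4M)$ and $Q\ge cu/M$. Since $u\ge p$, in all cases
$$Q\ge c\min\big(1,\,u^2+u/(mp^F)\big).$$
This proves (1). The two terms in (1) are $(pn)^2$ and $N^{-1}(pn)^{1-F}$, and at least one of them is at least $N^{-2/(F+1)}$.

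For the upper bound, use the readout $\frac1M\sum_{i\in I}\phi(x)_i$, or $0$ if $M=0$. Under fully random hashing, increasing functions of the contents of distinct cells are negatively associated [14]. With $\mu=mp^F$, this gives $\mathrm{Var}\,M\le\mu$ and $\mathbb P(M=0)\le e^{-\mu}$. Chebyshev's inequality then gives $\mathbb E[M^{-1};M\ge1]\le6/\mu$.

Let $x$ be binary and $M\ge1$. If $x$ meets $S$, the readout is exact. Otherwise, given $I$, it is an average of $M$ negatively correlated indicators, each of mean at most $pn$. Hence
$$R\le(pn)^2+6pn/\mu+e^{-\mu}.$$
For the stated $k$, both $pn$ and $1/\mu$ are $\Theta(N^{-1/(F+1)})$. ■

**Lemma A.5.** *Use the notation above.*

*(a) The matrix $\Sigma$ has diagonal entries $pq$ and off-diagonal entries $-\kappa$, where $0\le\kappa\le pq/(m-1)$.*

*(b) Fix the pools and weights, and let $y$ be the set of $s$ independent uniform draws from $[d]\setminus S$. Then $\mathbb E_yH=\sum_{i\in I}w_i\hat q_i^{\,s}$. For $1\le J\le s$, with $\hat\Sigma^{\circ J}$ the entrywise power,*
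$$\mathrm{Var}_yH\ge\binom sJ\lambda_{\min}(\hat\Sigma^{\circ J})\,\big(\min_i\hat q_i^{\,2s}\big)\,\|w\|^2 .$$

*(c) Under fully random hashing, $\mathrm{Var}\big(\frac1m\sum_if(T_i)\big)\le\frac2m\mathbb Ef(T_1)^2$ for every real function $f$.*

*Proof:* For (a), we have
$$\kappa=q^2-(1-2/m)^k=q^2\big(1-(1-(m-1)^{-2})^k\big)\le q^2k/(m-1)^2,$$
and $p/q=(1+\frac1{m-1})^k-1\ge k/(m-1)$.

For (b), the mean is immediate, and $\mathbb E_y\psi_{T_i}\psi_{T_{i'}}=(\hat q_i\hat q_{i'}+\hat\Sigma_{ii'})^s$. Expanding gives
$$\mathrm{Var}_yH=\sum_{J=1}^s\binom sJv_J^\top\hat\Sigma^{\circ J}v_J,\qquad (v_J)_i=w_i\hat q_i^{\,s-J}.$$
Every term is non-negative by the Schur product theorem.

For (c), the pairs $(\mathbf 1[j\in T_i],\mathbf 1[j\in T_{i'}])$ are independent over $j$, with correlation $-\kappa/(pq)$ when $i\ne i'$. Expanding $f$ in the $p$-biased Fourier basis gives
$$\mathrm{Cov}(f(T_i),f(T_{i'}))=\sum_{V\ne\emptyset}\hat f(V)^2\Big(\frac{-\kappa}{pq}\Big)^{|V|}\le\frac{\mathbb Ef^2}{m-1}.$$
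Summing over pairs proves the claim. ■

**Theorem A.6. Recommended Number of Hash Functions** *Let $m\ge2n$, and use fully random hashing with $k=\lfloor m\log(2)/n\rfloor$.*

*(a) For every integer $J\ge1$, $\ R\le\binom nJ^2n^{-2J}+Cn^Fd^{J-1}/m$.*

*(b) Suppose $d\ge C$, $t\ge1$ is an integer, $F+14t\le n\le d^{1/4}$ and $m\le d^t$. Then $R\ge(c/t)^{28t}$. If also $t\ge F$ and $m=d^t$, then $R\le(C/t)^t$.*

*Proof:* Here $1/(6n)\le p\le1/n$. For (a), put
$$W(T)=p^{-F}\,\mathbf 1[S\subseteq T]\sum_{\substack{V\subseteq[d]\setminus S\\|V|<J}}\ \prod_{j\in V}\frac{p-\mathbf 1[j\in T]}q .$$
For binary $x$, only the sets $V\subseteq x$ contribute to $\mathbb E\,W(T_1)\psi_{T_1}(x)$. This mean equals
$$\psi_S(x)\sum_{V\subseteq x,\ |V|<J}p^{|V|}q^{|x|-|V|}=\psi_S(x)\,\mathbb P(\mathrm{Bin}(|x|,p)<J),$$
which is within $\binom nJp^J$ of $\psi_S(x)$. By orthogonality,
$$\mathbb EW^2=p^{-F}\sum_{a<J}\binom{d'}a(p/q)^a\le Cn^Fd^{J-1}.$$
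Apply Lemma A.5(c) to the readout $1-\frac1m\sum_iW(T_i)(1-\phi(x)_i)$ to obtain (a). The upper bound in (b) follows by taking $J=\lceil t/2\rceil$, since $\binom nJn^{-J}\le1/J!$ and $n^Fd^{J-1}/m\le d^{-t/4}\le t^{-t}$.

For the lower bound, let $J=14t$ and $\eta=d^{-1/3}$. By Hoeffding's inequality, all empirical first and second moments of the $X_j$ are within $\eta$ of their means, except with probability $2m^2e^{-2d'\eta^2}\le1/2$. Assume that they are.

The entries of $\hat\Sigma$ are then within $3\eta$ of those of $\Sigma_I$. Since $n\eta\le d^{-1/12}$ and $d$ is large, the diagonal entries are at least $pq/2$. The other entries have absolute value at most $\gamma pq/2$, where $\gamma=\max(4/(m-1),d^{-1/13})$. As $32\le m\le d^t$, we have $m\gamma^J\le1/2$. Diagonal dominance gives $\lambda_{\min}(\hat\Sigma^{\circ J})\ge\frac12(pq/2)^J$. Also $\hat q_i\ge1-2/n$.

Fix $\epsilon>R$, take $H$ from Proposition A.3, and let $a=\lfloor n'/J\rfloor\ge1$. Let $Q$ be the sum of $\mathbb E_y(H(y)-1)^2$ over the numbers of draws $s\in\{0,a,\dots,Ja,n'\}$. Then $\mathbb EQ\le(J+2)4^F\epsilon$. Lemma A.5(b) at $s=n'$ gives
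$$\|w\|^2\le(CJ)^JQ .$$

Write $G(s)=\sum_{i\in I}w_i\hat q_i^{\,s}$. The binomial theorem gives
$$\sum_{l=0}^J\binom Jl(-q^a)^{J-l}\big(1-G(la)\big)=(1-q^a)^J-\sum_{i\in I}w_i(\hat q_i^{\,a}-q^a)^J .$$
The left side is at most $2^J\sqrt Q$ in absolute value. On the right, $1-q^a\ge c/J$ and $|\hat q_i^{\,a}-q^a|\le n\eta/J$. Since $\sqrt m\,(n\eta)^J\le1$,
$$(c/J)^J\le2^J\sqrt Q+J^{-J}\|w\|\le C^J\sqrt Q .$$
This holds with probability at least $1/2$, so $\epsilon\ge(c/t)^{28t}$. ■

**Definition A.7. Independent Minwise Maps** *For $i\le m$ and $j\in\mathbb N$, let the labels $(\tau_{ij},\omega_{ij})$ be independent and uniform on $[0,1]^2$. Let $g_i:[0,1]^2\to\mathbb R^{b_i}$ be square-integrable functions that do not depend on $d$. They may be random, provided they are independent of the labels. On a non-empty binary input $x$, block $i$ of the map outputs $g_i(\tau_{ij},\omega_{ij})$, where the winner $j$ minimizes $\tau_{ij}$ over $j\in x$. The map is arbitrary on other inputs.*

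Taking $g_i=\mathbf 1[\tau\le p_i]$ gives independent pools of arbitrary densities. Non-negative, non-increasing functions of $\tau$ give the weighted features $\max_jA_{ij}x_j$, where the $A_{ij}$ are independent and have any square-integrable law within each row. One-hot functions of $\omega$ give $b$-bit minwise hashing, with the bits modelled as a random label of the winner. Here $m$ counts blocks, so the next bound does not depend on $b$.

**Theorem A.8. Lower Bound for Independent Hashes** *If $N\ge2$, every independent minwise map satisfies*
$$\sup_dR\ge c\,\frac{\min(n,\log N)^{F-1}}N .$$

*Proof:* Fix $\epsilon>\sup_dR$. Lemma A.9 with $r=K=1$ and $s_1=z=n'$ gives $1-C\sqrt\epsilon\le C\sqrt{\epsilon N}$. Hence
$$\epsilon N\ge c.\tag{3}$$
Let $r=\lfloor c_0\min(n,\log N)\rfloor$, where $c_0>0$ is a sufficiently small constant. In particular $r\le n'/8$. If $r=0$, then (3) proves the theorem. The theorem is also immediate if $\epsilon\ge N^{-1/2}$. So assume $r\ge1$ and $\epsilon<N^{-1/2}$.

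Apply Lemma A.9 with
$$s_l=n'-(l-1)\Big\lfloor\frac{n'}{8r}\Big\rfloor\in\Big[\frac{7n'}8,n'\Big],\qquad K=\max\big(2,(16C_1\epsilon N)^{1/(F-1)}\big).$$

We first turn the approximate zeros of $G-1$ into exact zeros. Let $P(z)$ be the polynomial of degree less than $r$ in $n'/z$ that agrees with $G-1$ at $s_1,\dots,s_r$. The nodes $n'/s_l$ lie in $[1,8/7]$, and nodes $l$ and $l'$ are at least $|l-l'|/(16r)$ apart. On $\mathrm{Re}\,z\ge3n'/4$ we have $|n'/z|\le4/3$, so Lagrange's formula gives
$$|P(z)|\le C\sqrt{r\epsilon}\,\sum_{l=1}^r\frac{(48r)^{r-1}}{(l-1)!\,(r-l)!}\le C^rN^{-1/4}\le\frac14 .$$
The last step uses the choice of $c_0$.

Thus $\Phi=G-1-P$ vanishes at every $s_l$. The choice of $K$ gives $|G(L)|\le1/4$, so $|\Phi(L)|\ge1/2$.

Consider the circle $z=L+\varrho e^{i\vartheta}$ with $\varrho=L-3n'/4$. On it, $|z|\le2L$ and
$$\mathrm{Re}\,z\ge\max\big(3n'/4,\ L(1+\cos\vartheta)/2\big).$$
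By (4), $\log|\Phi|\le C+C\log\frac2{1+\cos\vartheta}$ on this circle, and the right side has bounded mean. Jensen's formula gives
$$C\ge\sum_{l=1}^r\log\frac\varrho{L-s_l}\ge r\log\frac{L-3n'/4}{L-7n'/8}\ge\frac r{8K}.$$
By (3), $K\le C(\epsilon N)^{1/(F-1)}$. Therefore $\epsilon N\ge cr^{F-1}$. ■

**Lemma A.9.** *Suppose an independent minwise map has $R<\epsilon$ for every $d$. Let $s_1,\dots,s_r\in\{1,\dots,n'\}$, $K\ge1$ and $L=Kn'$. There is a function $G$, analytic on $\mathrm{Re}\,z>1/2$, such that $|G(s_l)-1|\le C\sqrt{r\epsilon}$ for all $l$, and*
$$|G(z)|^2\le\frac{C_1\epsilon N}{K^{F-1}}\Big(\frac L{\mathrm{Re}\,z}\Big)^{F+2}\quad\text{when }\mathrm{Re}\,z\ge\tfrac34n'\text{ and }|z|\le2L.\tag{4}$$
*The constant $C_1$ depends only on $F$.*

*Proof:* Take $S=[F]$ and put $\alpha_i=\max_{j\in S}\tau_{ij}$. Condition on the functions $g_i$ and the labels of $S$.

Apply $-\Delta$ to a readout with weights $w$, at a non-empty set $y$ disjoint from $S$. The result has the form $H_w(y)=\sum_i\chi_i$, where $\chi_i$ is a square-integrable function of the winning label $(\tau,\omega)$ of $y$ in block $i$. This function vanishes when $\tau<\alpha_i$. Indeed, the element of $S$ with label $\alpha_i$ then never wins, so the terms of $\Delta$ cancel in pairs.

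Let $e_{d,s}(w)$ be the average of $(H_w(y)-1)^2$ over the $s$-subsets of $[d]\setminus S$, and put
$$Q_d(w)=e_{d,n'}(w)+\frac1r\sum_le_{d,s_l}(w).$$
As in Proposition A.3, $\mathbb E\min_wQ_d\le2\cdot4^F\epsilon$, where the expectation is over all the randomness.

The coefficients of the quadratic $Q_d$ are U-statistics with integrable kernels, so they converge almost surely to their conditional means [15]. Call the limit $Q_\infty$. If $w$ lies in the null space of its quadratic part, then almost surely $H_w$ vanishes on every set of the sizes used. Applying this to a basis shows that the null space does not affect any $Q_d$. On its orthogonal complement the limiting form is positive definite. Hence $\min Q_d\to Q:=\min Q_\infty$, and Fatou's lemma gives $\mathbb EQ\le C\epsilon$.

Take a minimizer of $Q_\infty$ and define
$$G=\sum_iG_i,\qquad G_i(z)=\int_{\alpha_i}^1\int_0^1\chi_i(\tau,\omega)\,z(1-\tau)^{z-1}\,d\omega\,d\tau .$$
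For an integer $s\ge1$, $G(s)$ is the mean of $H_w$ on a set of $s$ freshly labelled coordinates. Thus $|G(s_l)-1|^2\le rQ$. Let $V_i$ be the variance of $\chi_i$ on such a set of size $n'$. The blocks are independent, so $\sum_iV_i\le Q$.

Put $q_i=1-\alpha_i$ and write $\chi_i=a_i\mathbf 1[\tau>\alpha_i]+\chi_i^0$, where $a_i$ is the conditional mean of $\chi_i$ given $\tau>\alpha_i$ at size $n'$. Then
$$V_i=a_i^2q_i^{n'}(1-q_i^{n'})+\mathbb E(\chi_i^0)^2 .$$
The first part of $\chi_i$ contributes $a_iq_i^z$ to $G_i$. We bound the second by Cauchy–Schwarz against the density $n'(1-\tau)^{n'-1}$. With $\sigma=\mathrm{Re}\,z$, this gives
$$|G_i(z)|^2\le V_i\,q_i^{2\sigma-n'}\Big[\frac1{1-q_i^{n'}}+\frac{|z|^2}{n'(2\sigma-n')}\Big].$$

In the range of (4) we have $2\sigma-n'\ge2\sigma/3$ and $\sigma\le2L$. Since $q_i^{n'}\le1/(1+n'\alpha_i)$, the bracket is at most $CK\frac L\sigma\big(1+\frac1{L\alpha_i}\big)$. Also
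$$q_i^{2\sigma-n'}\le C(1+\sigma\alpha_i)^{-F-1}\le C(L/\sigma)^{F+1}(1+L\alpha_i)^{-F-1}.$$
Cauchy–Schwarz over $i$ now yields
$$|G(z)|^2\le CQK(L/\sigma)^{F+2}Z,\qquad Z=\sum_i\frac1{L\alpha_i(1+L\alpha_i)^F}.$$

Each $\alpha_i$ has density $F\alpha^{F-1}$ on $[0,1]$, so
$$\mathbb EZ\le\frac{mF}{L^F}\int_0^\infty\frac{v^{F-2}}{(1+v)^F}\,dv\le\frac{2m}{L^F}\le\frac{CN}{K^F}.$$
By Markov's inequality, some outcome has both $Q\le C\epsilon$ and $Z\le CN/K^F$. Its function $G$ proves the lemma. ■

**Theorem A.10. Matching Mixture of Densities** *For $N\ge2$ there is a distribution of densities such that $m$ independent pools, with densities drawn from it, have $R\le C\min(n,\log N)^{F-1}/N$ for every $d$.*

*Proof:* Let $r=\min(n+1,\lceil\log_2N\rceil)$ and $L=rn$. If $r=n+1$, put $s_l=l-1$. Otherwise put $s_l=0$ for all $l$. Define
$$B(z)=\prod_{l=1}^r\frac{z-s_l}{z+n},\qquad G=(1-B)^{F+1}.$$
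For $s=0,\dots,n$ we have $0\le B(s)\le1/N$, so $|G(s)-1|\le(F+1)/N$. Also $G(0)=1$.

On $\mathrm{Re}\,z\ge-1$, any product of distinct factors of $B$ has modulus at most $(\frac{n+1}{n-1})^{n+1}\le16$. Each factor equals $1-\frac{n+s_l}{z+n}$. On this half-plane it follows that
$$|G(z)|\le C\min(1,L/|z|)^{F+1},\qquad|G'(z)|\le CL/|z|^2.\tag{5}$$

The rational function $G$ vanishes at infinity and has its only pole at $-n$. So $G(z)=\int_0^\infty\nu(\theta)e^{-z\theta}d\theta$ for a real function $\nu$. Laplace inversion on the lines $\mathrm{Re}\,z=-1$ and $\mathrm{Re}\,z=1/\theta$ shows that $\nu_1(\theta)=e^\theta\nu(\theta)$ satisfies
$$|\nu_1(\theta)|\le CL\min(1,L\theta)^F.\tag{6}$$

We also need a tail bound. The Fourier transform of $\nu_1$ is $\Gamma(v)=G(-1+iv)$. For $0<b\le2L$, splitting at $|v|=4\sqrt{Lb}$ and using (5) gives
$$\int|\Gamma(v+b)-\Gamma(v)|^2\,dv\le C\sqrt{Lb}.$$
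By Plancherel's theorem, $\int\nu_1^2(1-\cos b\theta)\,d\theta\le C\sqrt{Lb}$. For $U\ge1/L$, averaging over $b\in[0,2/U]$ gives $\int_U^\infty\nu_1^2\le C\sqrt{L/U}$. Summing over dyadic intervals, and using (6) on $[0,1/L]$, we obtain
$$\int_0^\infty\nu_1(\theta)^2(1+L\theta)^{1/4}\,d\theta\le CL.\tag{7}$$

To draw a pool $T$, sample $\theta$ from the density $\pi(\theta)=\frac L4(1+L\theta)^{-5/4}$. Then include each coordinate independently with probability $p=1-e^{-\theta}$. Give the pool the weight
$$W=\frac{\nu(\theta)}{\pi(\theta)}\,p^{-F}\,\mathbf 1[S\subseteq T].$$
For $y$ disjoint from $S$ we have $\mathbb E\,W\psi_T(y)=G(|y|)$. In particular $\mathbb EW=1$.

Since $1/p\le(1+\theta)/\theta$ and $F\ge2$, (6) gives $|W|\le CL^F$. For $a\in\{0,1\}$,
$$\mathbb E\,W^2\theta^a\le\frac CL\int_0^\infty\nu_1^2\,(1+L\theta)^{5/4}\,\theta^{a-F}\,d\theta\le CL^{F-a}.$$
Here we use (6) for $\theta\le1/L$. For $\theta\ge1/L$ we use (7) and $(1+L\theta)\theta^{a-F}\le2L^{F-a}$.

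The readout is $\sum_iW_i\phi(x)_i\big/\sum_iW_i$ if $\sum_iW_i\ge m/2$, and $0$ otherwise. By Bernstein's inequality, the second case has probability at most $\exp(-cN/r^F)\le C/N$.

In the first case the readout is exact on binary inputs that meet $S$. On any other binary input its error is at most $2\big|\frac1m\sum_iW_i\phi(x)_i\big|$. This average has mean $1-G(|x|)=O(1/N)$. Its variance is at most $n\,\mathbb E[W^2\theta]/m\le Cr^{F-1}/N$. Proposition A.3(a) completes the proof. ■

**Definition A.11. Two-Layer Bloom Features** *Let $m\ge3$, and define $J$ by $3^{J+1}\le m<3^{J+2}$. For each level $\ell=0,\dots,J$, form $m_\ell=\lfloor m/3^{\ell+1}\rfloor$ groups. A group at level $\ell$ has base pools $T_0,\dots,T_\ell$. Every base pool includes every coordinate independently with probability $p=1/(10n)$. For each $A\subseteq[\ell]$, the group outputs the MAX of $x$ over $T_0\cup\bigcup_{l\in A}T_l$.*

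**Theorem A.12. Optimal Rate with Two Layers** *Two-layer Bloom features have at most $m$ outputs and satisfy $R\le9(10n)^F/m$ for every $d$. With fully random hashing at unit cost, they are computed from a sparse input in expected time $O(m+n)$ and space $O(m)$. If $N\ge1$ and $d\ge Cm^{1/F}$, every feature map into $\mathbb R^m$ has $R\ge c/N$.*

*Proof:* There are $\sum_\ell2^\ell m_\ell\le m$ outputs and $\sum_\ell(\ell+1)m_\ell\le m$ base pools. Each non-zero coordinate lies in at most $m/(10n)$ base pools on average. These can be listed by generating geometric gaps from its hash values. Each output is then a base value, or the MAX of a base value and an earlier output. This gives the resource bounds.

Let $x$ be binary and put $\beta=1-(1-p)^{|x|}\le1/10$. Since $\psi_T\psi_{T'}=\psi_{T\cup T'}$, the quantity
$$Y=p^{-F}\,\mathbf 1[S\subseteq T_0]\,\psi_{T_0}(x)\prod_{l=1}^\ell\big(1-\psi_{T_l}(x)\big)$$
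is an affine function of the outputs of one group. It satisfies
$$\mathbb EY=\psi_S(x)(1-\beta)\beta^\ell,\qquad\mathbb EY^2\le p^{-F}10^{-\ell}.$$
Average $Y$ within each level and add the levels. The sum has mean $\psi_S(x)(1-\beta^{J+1})$, so its squared bias is at most $1/m$. Since $m_\ell\ge m/(6\cdot3^\ell)$, its variance is at most
$$\frac{6p^{-F}}m\sum_{\ell\ge0}(3/10)^\ell=\frac{60}7\cdot\frac{(10n)^F}m .$$
Subtracting the sum from $1$ and applying Proposition A.3(a) proves the upper bound.

The lower bound is the standard dimension argument (see [6]), included for completeness. Let $b=1+\lceil(2m/\binom nF)^{1/F}\rceil$, so $b\le CN^{1/F}$. Take $n$ disjoint sets of $b$ coordinates, and let $x$ contain one uniform element of each. Let $S$ range over the $F$-sets with at most one element in each.

The functions $f_S=\prod_{j\in S}(x_j-1/b)$ all have squared norm $((b-1)/b^2)^F$. They form an orthogonal union of tensor products of regular simplices. Hence they are a tight frame for their span, which has dimension $\binom nF(b-1)^F\ge2m$.

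Orthogonal projection onto this span sends $\mathrm{MAX}_S$ to $\pm f_S$. For each outcome of the feature map, it sends all readouts into a subspace of dimension at most $m$. On average over $S$, such a subspace captures at most half of $\|f_S\|^2$. Therefore $R\ge\frac12((b-1)/b^2)^F\ge c/N$. ■
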